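# Natural Gradient VI: Global Guarantees Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural gradient variational inference (NGVI) finds the best Gaussian approximation of a log-concave posterior because its objective is convex in the Cholesky parameters. Heavy tails destroy this hidden convexity, and we show that global guarantees survive without it. First, we characterize the models whose objective is relatively smooth on the whole parameter space, answering a question of Sun, Fatkhullin and He. Student-t regression qualifies, while logistic and Poisson regression do not. Second, we consider posteriors $V^{-\beta}$ on $\mathbb R^d$ with $V$ convex. If $\beta\ge C_0d$ for a universal constant $C_0$, the mean-field and full-covariance objectives each have exactly one stationary point. If $\beta<d$, local minima can be arbitrarily bad. Finally, when $\beta\ge C_0d$ and $V$ grows linearly, we prove a global Polyak–Łojasiewicz-type inequality for the full-covariance family. Stochastic NGVI with clipped steps then reaches the global optimum at rate $O(1/T)$. It needs only density evaluations, and its complexity is polynomial in $d$, $\beta$ and the logarithm of a condition number.

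## 1 Introduction

Gaussian variational inference (VI) approximates a posterior by minimizing the negative evidence lower bound (ELBO) over Gaussians. NGVI does this by mirror descent in the geometry of the KL divergence. Its analysis rests on two properties of the objective. Relative smoothness guarantees descent. Convexity in the mean and Cholesky factor turns stationarity into global optimality.

Sun, Fatkhullin and He [SFH25] established both properties for non-conjugate mean-field models on compact parameter sets, and projected the iterates onto those sets. They asked whether relative smoothness or a Polyak–Łojasiewicz (PL) inequality can hold globally, and whether the theory extends to full covariances. Their global convergence theorem also requires log-concavity. This condition fails already in linear regression once an unknown noise scale is integrated out.

We show that heavy-tailed posteriors are a setting in which the global theory holds. The objective is no longer convex in the Cholesky parameters. In place of that convexity, we use a variance inequality related to the B-theorem of convex geometry.

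**Contributions.**

- **Exact Condition for Global Relative Smoothness.** The objective is globally relatively smooth if and only if the log-posterior is a conjugate term plus a function whose averages on adjacent segments differ boundedly. For full covariances, this determines the smoothness constant up to a universal factor in every dimension (Theorem 3.1).
- **No Spurious Stationary Points Beyond Log-Concavity.** If the posterior is proportional to $V^{-\beta}$ with $V$ convex and $\beta\ge C_0d$, the only stationary point is the global optimum (Theorem 3.2). This is our main result. It needs no smoothness or symmetry, and the threshold is optimal up to the constant (Proposition 1).
- **Polynomial-Time Convergence without Projection.** For $V$ of linear growth and full covariances, we prove a global PL-type inequality (Theorem 3.3). We deduce an $O(1/T)$ rate with two density evaluations per step and polylogarithmic dependence on conditioning (Corollary 4.3).

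### 1.1 Related Work

Convexity in the Cholesky parameters [CB13, Dom20] underlies the guarantees for Euclidean black-box VI [DGG23, KOW+23]. Displacement convexity plays the same role in Wasserstein geometry [LCB+22]. For NGVI, [WG24] treats conjugate models, [KMKL25] a square-root variant, and [SFH25, GHF26] projected methods.

Lai and Chen [LC26] prove affine-invariant global rates for full covariances and smooth, strongly log-concave targets. Their global bounds are polynomial in the condition number. For such targets, Park, Jang and Chen [PJC26] show that any method using pointwise queries needs a nearly linear dependence on the condition number.

Densities $V^{-\beta}$ with $V$ convex and $\beta\ge d$ form Borell's class of convex measures [Bor75]. They have been studied in sampling [CDV09, MFY26]. We know of no earlier global optimality theorem for the Gaussian ELBO on this class beyond its log-concave members.

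Our variance inequality uses the Bochner method of Cordero-Erausquin, Fradelizi and Maurey [CFM04], who proved the B-theorem for symmetric convex sets. That theorem has stability versions [HLRV24, Put26] and can fail without symmetry [NT13]. One step of our proof follows the idea of Klartag's improved Lichnerowicz inequality [Kla23]. The smoothness characterization combines needle decompositions [LS93, Kla17] with the classical description of Zygmund's class [Zyg45] by smoothing.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants that may change between lines, and $a\lesssim b$ means $a\le Cb$.

### 2.1 Gaussian Variational Families

Let $\pi\propto e^{-f}$ be the posterior on $\mathbb R^d$, so that $f$ includes the prior. Throughout, $f$ is continuous, $e^{-f}$ is integrable, and $|f|$ grows at most exponentially.

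Let $\mathcal M$ be the symmetric matrices (*full covariance*) or the diagonal matrices (*mean-field*). Let $\mathcal Q$ consist of the Gaussians $q=\mathcal N(\mu,\Sigma)$ with positive definite $\Sigma\in\mathcal M$. Up to a constant, the negative ELBO is
$$\ell(q)=\mathbb E_qf-\tfrac12\log\det\Sigma .$$

This smooth function equals $D_{\rm KL}(q\|\pi)$ plus a constant. Sublevel sets of the KL divergence are weakly compact and contain only absolutely continuous measures, and weak limits of Gaussians are Gaussian. Hence $\ell$ has compact sublevel sets in $\mathcal Q$ and attains its minimum $\ell^*$.

### 2.2 Natural Gradients as Scores

Let $\mathcal S$ be the polynomials of degree at most two with Hessian in $\mathcal M$. These are the conjugate terms. For $P\in\mathcal S$,
$$\operatorname{Var}_qP=|\Sigma^{1/2}\nabla P(\mu)|^2+\tfrac12\|\Sigma^{1/2}\nabla^2P\,\Sigma^{1/2}\|_F^2. \tag{1}$$

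A *score* at $q$ is an $s\in\mathcal S$ with $\mathbb E_qs=0$. Its Fisher norm is $\|s\|=(\mathbb E_qs^2)^{1/2}$, and $\mathbb E_qs^4\le15\|s\|^4$. In the whitened variable $\xi=\Sigma^{-1/2}(z-\mu)$, we identify $s$ with the pair $(u,M)$ given by
$$s=u\cdot\xi+\tfrac12(\xi^\top M\xi-\operatorname{tr}M),\qquad \|s\|^2=|u|^2+\tfrac12\|M\|_F^2 .$$

Write $q^s\propto qe^s$. The curve $t\mapsto q^{ts}$ is a line in the natural parameters. The first two derivatives of $\ell$ along it at $t=0$ are
$$\ell'[s]=\mathbb E_q[fs]-\tfrac12\operatorname{tr}M,\qquad \ell''[s]=\mathbb E_q[f(s^2-\|s\|^2)]-\tfrac12\|M\|_F^2. \tag{2}$$

The *natural gradient* is the score $G_q$ with $\ell'[s]=\mathbb E_q[G_qs]$ for all $s$. An NGVI step is $q\mapsto q^{-\gamma G_q}$. This is mirror descent in the expectation parameter $\omega\in\Omega$, with mirror map $A^*(\omega)=-\frac12\log\det\Sigma+\text{const}$ [WG24].

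## 3 Landscape Properties Beyond Log-Concavity

### 3.1 Global Relative Smoothness of Variational Objective

Let $L(f)\in[0,\infty]$ be the least $L$ such that
$$-L\,\nabla^2A^*(\omega)\preceq\nabla^2_\omega\mathbb E_\omega f\preceq L\,\nabla^2A^*(\omega)\qquad\text{for all }\omega\in\Omega .$$
Since $\ell=\mathbb E_\omega f+A^*+\text{const}$, the relative smoothness constant of $\ell$ differs from $L(f)$ by at most one.

Call $v\ne0$ *admissible* if $vv^\top\in\mathcal M$. Thus all directions are admissible for full covariances, and only coordinate directions for mean-field. Define
$$[g]=\sup_{x\in\mathbb R^d,\ v\text{ admissible}}\Big|\int_0^1\big(g(x+tv)-g(x-tv)\big)\,dt\Big|,\qquad b(f)=\inf_{P\in\mathcal S}[f-P].$$

**Theorem 3.1 (Characterization of Global Relative Smoothness).** *For full covariances, $b(f)/10\le L(f)\le C\,b(f)$. For mean-field, $b(f)/10\le L(f)\le C\sqrt d\,b(f)$.*

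*Proof sketch.* For the upper bound, we reduce the Hessian to one-dimensional integrals. For the lower bound, we stretch a Gaussian along $v$ and show that the regression of $f$ on $\mathcal S$ converges. The limit identifies $P$. See Appendix A.1.

**Example 1.** A positive polynomial $Q$ satisfies $[\log Q]\lesssim\deg Q$. Indeed, on a line $\log Q$ is a constant plus terms $\log|t-\zeta|$, and $\int_0^1\log\frac{|t-\zeta|}{|t+\zeta|}\,dt$ is bounded over $\zeta\in\mathbb C$.

Consider Student-t regression with $n$ observations, $\nu$ degrees of freedom, prior $\mathcal N(0,I)$, and a predictor that is a polynomial of degree $k$ in $z$. This includes matrix factorization and deep linear networks. For full covariances, $L(f)\lesssim(\nu+1)kn$, whatever the data and the dimension.

**Example 2.** For logistic regression with a Gaussian prior and nonzero design, $L(f)=\infty$ in both families. On some coordinate axis, every $f-P$ equals $a_0t^2+a_\pm t+O(1)$ as $t\to\pm\infty$, with $a_+\ne a_-$. Bounded differences between its averages over $[0,t]$ and $[t,2t]$ would force $a_0=a_+=a_-=0$. Poisson regression fails the same test by exponential growth. So the relative smoothness theorem of [SFH25] cannot be made global for these models.

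### 3.2 Unique Stationary Point under Heavy Tails

**Assumption 1.** $f=\beta\log V$, where $\beta>0$ and $V:\mathbb R^d\to(0,\infty)$ is convex.

A convex $f$ satisfies this for every $\beta$. The assumption also allows polynomial tails. If $V$ grows linearly, then $\mu\mapsto\ell(\mathcal N(\mu,I))$ grows logarithmically, so $\ell$ is not convex in the Cholesky parameters.

**Example 3.** Let $y_i=x_i^\top z+\sigma e_i$ for $i\le n$, with $y\neq0$. Let the independent errors have a positive log-concave density $p$. Use the prior $\sigma^{-d}p_0(z/\sigma)\,dz\,d\sigma/\sigma$, where $p_0$ is a positive log-concave density. Integrating out $\sigma$ gives
$$\pi(z)\propto\int_0^\infty t^{n+d-1}F(tz,t)\,dt,\qquad F(z,\tau)=p_0(z)\prod_ip(\tau y_i-x_i^\top z).$$

Ball's theorem [Bal88, Kla06] states that $x\mapsto(\int_0^\infty t^{\beta-1}F(tx)\,dt)^{-1/\beta}$ is convex if $\beta\ge1$ and $F$ is integrable and log-concave with $F(0)>0$. Hence Assumption 1 holds with $\beta=n+d$, and $V$ grows linearly by homogeneity. This covers the Bayesian lasso, Huber regression and quantile regression with unknown scale. With Laplace errors and prior, $V(z)=\sum_i|y_i-x_i^\top z|+\lambda\|z\|_1$.

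**Theorem 3.2 (No Spurious Stationary Points).** *There is a universal constant $C_0$ such that, under Assumption 1 with $\beta\ge C_0d$, the objective $\ell$ has exactly one stationary point $q^*$ in either family. It is the global minimizer, and the Hessian there is positive definite.*

*Proof sketch.* We write $\log V=\sum_kw_k(1-\psi_k)$ with log-concave $\psi_k$. At a stationary point, the Hessian equals a sum of deficits in a variance inequality, minus a sum of squared first derivatives. We bound the squares by $Cd/\beta$ times the deficits. Every stationary point is therefore a strict local minimum, and connectedness leaves room for only one. See Appendices A.2–A.5.

The order of the threshold cannot be improved.

**Proposition 1.** *For every $d\ge1$, $0<\beta<d$ and $K>0$, and either family, some posterior satisfying Assumption 1 has a local minimizer $q$ with $\ell(q)\ge\ell^*+K$.*

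Rates require a bound on the oscillation of $f$.

**Assumption 2.** $f=P+g$ with a known $P\in\mathcal S$, and $(\mathbb E_q|g-\mathbb E_qg|^4)^{1/4}\le B$ for all $q\in\mathcal Q$, where $B\ge d$.

This holds when $g$ is a bounded function plus a linear combination of logarithms of positive polynomials (Appendix B.3). It covers Example 1, Example 3 with $P=0$, and neural networks with prior $\mathcal N(0,I)$ and bounded log-likelihood.

**Theorem 3.3 (Global PL-Type Inequality).** *Consider full covariances. Under Assumption 1 with $\beta\ge C_0d$ and Assumption 2 with $P=0$,*
$$\|G_q\|^2\ge\frac cB\min\Big\{\ell(q)-\ell^*,\ \frac1B\Big\}\qquad\text{for all }q\in\mathcal Q .$$

Some truncation is necessary, since here $\|G_q\|\le2B$ while $\ell$ is unbounded.

## 4 Convergence of NGVI without Projection

### 4.1 Clipped Stochastic Natural Gradient Descent

Under Assumption 2, the natural gradient has a known part, the score $H$ obtained by centering $P+\log q$. We estimate the rest from two evaluations of $g$. Draw independent $\xi,\xi'\sim\mathcal N(0,I)$ and set
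$$N=\big(g(\mu+\Sigma^{1/2}\xi)-g(\mu+\Sigma^{1/2}\xi')\big)\,(\xi,\ \xi\xi^\top-I).$$
For mean-field, keep only the diagonal of the matrix. By (2), $H+\mathbb EN=G_q$.

Fix a small universal $r\le1/8$. Given a step size $\gamma$, define
$$\textsf{Clip-SNGD:}\qquad \alpha=\min\Big\{\gamma,\frac r{\|H\|}\Big\},\quad \bar N=N\min\Big\{1,\frac r{\gamma\|N\|}\Big\},\quad q_+=q^{-\alpha(H+\bar N)} .$$
Writing $-\alpha(H+\bar N)=(u,M)$, the update is
$$\mu_+=\mu+\Sigma^{1/2}(I-M)^{-1}u,\qquad \Sigma_+=\Sigma^{1/2}(I-M)^{-1}\Sigma^{1/2}.$$
The step has Fisher norm at most $2r$, so $\Sigma_+$ is positive definite. When neither clip is active, this is ordinary stochastic NGVI. We write $\lambda_t=\ell(q_t)-\ell^*$.

### 4.2 Convergence to a Stationary Point

**Theorem 4.1 (Convergence of Clip-SNGD).** *Under Assumption 2, in either family, a constant step size $\gamma\le r/(2Bd^2)$ gives*
$$\frac1T\sum_{t<T}\mathbb E\min\{\|G_{q_t}\|^2,B^2\}\le\frac{2\lambda_0}{\gamma T}+C\gamma B^3d^2 .$$

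Taking $\gamma$ proportional to $T^{-1/2}$ gives the rate $O(1/\sqrt T)$. No derivative of $f$ is assumed to exist.

### 4.3 Fast Convergence to the Global Optimum

**Theorem 4.2 (Global Convergence of Clip-SNGD).** *Let Assumptions 1 and 2 hold, with $\beta\ge C_0d$.*

1. *In either family, if $\gamma_t\le r/(2Bd^2)$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then $q_t\to q^*$ almost surely from every initialization.*
2. *Consider full covariances and $P=0$, and increase $B$ if needed so that $\lambda_0\le B$. For suitable universal $K_1,K_2$, the step sizes $\gamma_t=K_1B^3/(t+K_2B^8d^2)$ give*
$$\mathbb E[\ell(q_T)-\ell^*]\le CB^9d^2/T .$$

**Corollary 4.3 (Polynomial Complexity).** *Let Assumption 1 hold with $\beta\ge C_0d$, and suppose that $a\le V(z)/\sqrt{1+|z|^2}\le\kappa a$ for some $a>0$ and all $z$. Started at $\mathcal N(0,I)$, full-covariance Clip-SNGD achieves $\mathbb E[\ell(q_T)-\ell^*]\le\epsilon$ with*
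$$O\big(d^2\beta^9\log^9(2\kappa d)/\epsilon\big)$$
*evaluations of the unnormalized posterior.*

The corollary applies to Example 3 whenever $n\ge C_0d$, with no condition on the design matrix. In the Laplace case, $\log\kappa$ is polynomial in the bit length of the input.

**Comparison to the log-concave case.** Our $\kappa$ measures the growth of $V$, so it is not the Hessian condition number of [LC26, PJC26]. The lower bound of [PJC26] hides very large values of $f$ in a region of very small probability. When $V$ grows linearly, the logarithm in $f=\beta\log V$ limits this effect.

## 5 Limitations and Future Work

First, our proof gives a large constant $C_0$, and the range $d\le\beta<C_0d$ remains open. In particular, we do not know whether uniqueness holds for every $\beta>d$. Second, the exponents in Corollary 4.3 establish polynomial complexity but do not describe practical running times. Third, for the mean-field family we prove convergence to the global optimum without a rate.

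# Appendix

## A Missing Proofs in Section 3

### A.1 Proof of Theorem 3.1: Global Relative Smoothness

**Lemma A.1.** *Let $h:\mathbb R\to\mathbb R$ be continuous, $w$ a log-concave density, and $p$ a polynomial of degree at most four with $\int pw=0$. If $hpw$ is integrable, then $|\int hpw|\lesssim[h]\int|p|w$.*

*Proof.* By affine invariance, assume $w$ has mean zero and variance one. Standard bounds then give $w\le Ce^{-c|t|}$ everywhere and $w\ge c$ on $[-c,c]$. The lower bound shows that the coefficients of $p$ are $O(\int|p|w)$. The upper bound and unimodality give $\int(1+|t|)^6|dw|\le C$.

Subtract a constant from $h$ so that it has a primitive $J$ with $J(0)=J(1)=0$. By definition,
$$|J(t+a)-2J(t)+J(t-a)|\le[h]\,a .$$
Apply this at a maximizer $t$ of $|J|$ on $[0,1]$, with $a=\min\{t,1-t\}$. It gives $|J|\le[h]/2$ on $[0,1]$. Taking $t=1$ then bounds $J$ on $[1,2]$, and induction with $a=1$ gives $|J(t)|\lesssim[h](1+t^2)$. Finally, $\int hpw=-\int J\,d(pw)$, which yields the claim. ∎

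Let $\Pi_q$ be the orthogonal projection of $L^2(q)$ onto $\mathcal S$. Let $q_t$ be a line in $\omega$ through $q$, with score $s$ at $t=0$. There $\partial_t^2q_t=q\,(s^2+\partial_t^2\log q_t)$, and $\partial_t^2\log q_t\in\mathcal S$. Expectations of elements of $\mathcal S$ are affine in $t$, so the bracket is orthogonal to $\mathcal S$. Therefore
$$\partial_t^2\,\mathbb E_{q_t}f=\mathbb E_q[fp],\qquad p=s^2-\Pi_qs^2,\qquad \partial_t^2A^*=\|s\|^2 .$$
Here $\|p\|_{L^2(q)}\le4\|s\|^2$, and we may replace $f$ by $g=f-P$ for any $P\in\mathcal S$.

**Upper bound.** For full covariances we use the needle decomposition [Kla17] in the following form. If $q$ is Gaussian and $p$ is a polynomial with $\mathbb E_qp=0$, then $q$ is a mixture of probability measures $\nu$ with $\mathbb E_\nu p=0$, each a point mass or log-concave on a line. Applying Lemma A.1 on each line gives $|\mathbb E_q[gp]|\lesssim[g]\,\mathbb E_q|p|\lesssim[g]\|s\|^2$.

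For mean-field, write $p=\sum_ip_i$, where $p_i=\mathbb E_q[p\mid z_1,\dots,z_i]-\mathbb E_q[p\mid z_1,\dots,z_{i-1}]$. These terms are orthogonal, and $p_i$ has mean zero in $z_i$ for fixed other coordinates. Lemma A.1 gives $|\mathbb E_q[gp]|\lesssim[g]\sum_i\mathbb E_q|p_i|\lesssim\sqrt d\,[g]\|s\|^2$.

**Lower bound.** Suppose $L=L(f)<\infty$. The gradient of $\omega\mapsto\mathbb E_\omega f$, read as a polynomial modulo constants, is $\Pi_qf$ [SK13]. Its derivative along a path with score $s$ therefore has standard deviation at most $L\|s\|$.

Fix an admissible $v$ and put $|v|_q=|\Sigma^{-1/2}v|$. By (1),
$$\|\partial_vP\|_{L^2(q)}\le\sqrt2\,|v|_q(\operatorname{Var}_qP)^{1/2}\qquad(P\in\mathcal S). \tag{3}$$

Let $q_T=\mathcal N(\mu,\Sigma+Tvv^\top)$. Then $|v|_{q_T}^2=(T+|v|_q^{-2})^{-1}$, and this path has Fisher speed $|v|_{q_T}^2/\sqrt2$. The $L^2$ norm of an affine function increases with the covariance. So the $T$-derivative of $\partial_v\Pi_{q_T}f$ has $L^2(q)$ norm at most $L|v|_{q_T}^3$. Integrating, $\partial_v\Pi_{q_T}f$ converges to an affine function $a_v$, with
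$$\|\partial_v\Pi_qf-a_v\|_{L^2(q)}\le2L|v|_q. \tag{4}$$

The limit does not depend on $q$. To see this, join two Gaussians by a smooth path and add $Tvv^\top$ to every covariance on it. The Fisher length does not increase, and $|v|_{\tilde q}\le T^{-1/2}$ at every point $\tilde q$ of the new path. By (3), the two affine functions at its ends differ by $O(T^{-1/2})$.

Now take $q=\mathcal N(0,TI)$ in (4) and let $T\to\infty$. Since admissible directions span $\mathbb R^d$, $\Pi_qf$ converges modulo constants to some $P\in\mathcal S$ with $\partial_vP=a_v$ for every admissible $v$.

Set $g=f-P$. The derivative of $\mathbb E_qg$ in $\mu$ along $v$ equals $\mathbb E_q\partial_v\Pi_qg$, so by (4) it is at most $2L|v|_q$ in absolute value. Take $\Sigma=\sigma^2vv^\top+\delta I$ and let $\delta\to0$. It follows that the convolution of $h(t)=g(x+tv)$ with $\mathcal N(0,\sigma^2)$ is $(2L/\sigma)$-Lipschitz.

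Let $J$ be a primitive of $h$, and $J_\sigma$ its convolution with $\mathcal N(0,\sigma^2)$. Then $|\partial_\sigma J_\sigma|=\sigma|J_\sigma''|\le2L$. Hence $|J-J_1|\le2L$ and $|J_1''|\le2L$, which give $|J(1)-2J(0)+J(-1)|\le10L$. Thus $[g]\le10L$. ∎

### A.2 A Variance Inequality for Quadratic Functions

Let $\psi=e^{-U}:\mathbb R^d\to[0,1]$ be continuous, log-concave and not identically zero. Let $\nu\propto\psi\cdot\mathcal N(0,I)$ have mean $m$ and covariance $\Gamma$. By the Brascamp–Lieb inequality, the form
$$\mathcal P(g,h)=\mathbb E_\nu[\nabla g\cdot\nabla h]-\operatorname{Cov}_\nu(g,h)$$
is positive semidefinite. In particular $\Gamma\preceq I$. For $s=u\cdot z+\frac12(z^\top Mz-\operatorname{tr}M)$, define
$$\varepsilon=\operatorname{tr}(I-\Gamma),\qquad b=u+Mm,\qquad \Delta(s)=|b|^2+\tfrac12\operatorname{tr}(M\Gamma M)-\operatorname{Var}_\nu s .$$
For even $\psi$ and $u=0$, the inequality $\Delta\ge0$ is the local form of the B-theorem [CFM04]. We need two lower bounds on this deficit.

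**Lemma A.2.**

1. $\Delta(s)\ge\frac18\operatorname{tr}(M\Gamma(I-\Gamma)M)$.
2. *If $U(0)=0$ and $U^{5/6}$ is convex, then* $(m\cdot b)^2\le7\varepsilon\Delta(s)$.

*Proof.* Both claims involve only moments of $\nu$. By dominated convergence we may replace $U$ by mollified Moreau envelopes. For the second claim we approximate $U^{5/6}$ in this way, add a vanishing positive constant, and take the power $6/5$. Thus assume $U$ is smooth with derivatives of polynomial growth, and $U(0)=o(1)$ in the second claim. Expectations below are under $\nu$.

Let $\mathcal L\varphi=\operatorname{tr}\nabla^2\varphi-(z+\nabla U)\cdot\nabla\varphi$. The set $\mathcal L(C_c^\infty)$ is dense among mean-zero functions in $L^2(\nu)$ [CFM04]. Choose $\varphi_j\in C_c^\infty$ with $-\mathcal L\varphi_j\to s-\mathbb Es$, and put $X=\nabla\varphi_j$. We suppress errors that vanish as $j\to\infty$. Integration by parts and Bochner's formula give
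$$\mathbb E[X\cdot\nabla g]=\operatorname{Cov}(s,g),\qquad \operatorname{Var}s=\mathbb E\|\nabla X\|_F^2+\mathbb E|X|^2+R, \tag{5}$$
where $R=\mathbb E[X^\top\nabla^2U\,X]\ge0$. Consequently,
$$\operatorname{Var}s=2\mathbb E[X\cdot\nabla s]-\mathbb E\|\nabla X\|_F^2-\mathbb E|X|^2-R. \tag{6}$$

*First claim.* Start with $s=a\cdot z$. Then $\mathbb EX=\Gamma a$. Since $\mathcal P\ge0$, (5) gives $a^\top\Gamma a\ge2\mathbb E|X|^2-|\Gamma a|^2$. Cauchy–Schwarz now yields, for all $a$ and all $g\in C_c^\infty$,
$$\operatorname{Cov}(g,a\cdot z)^2\le\tfrac12a^\top(\Gamma+\Gamma^2)a\ \mathbb E|\nabla g|^2 .$$

Return to general $s$, and let $c_i=\operatorname{Cov}(X_i,z)\in\mathbb R^d$. The last inequality gives $\mathbb E|\nabla X_i|^2\ge2c_i^\top(\Gamma+\Gamma^2)^{-1}c_i$. Also $\operatorname{Var}X_i\ge c_i^\top\Gamma^{-1}c_i$. Insert these bounds and $\nabla s=b+M(z-m)$ into (6). Maximizing over $\mathbb EX$ and the $c_i$ gives
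$$\operatorname{Var}s\le|b|^2+\operatorname{tr}\big(M\,\Gamma(I+\Gamma)(3I+\Gamma)^{-1}M\big).$$
The claim follows because, for $t\in[0,1]$,
$$\frac t2-\frac{t(1+t)}{3+t}=\frac{t(1-t)}{2(3+t)}\ge\frac{t(1-t)}8 .$$

*Second claim.* Completing squares in (6) gives
$$\Delta(s)=|b-\mathbb EX|^2+\sum_i\mathcal P(X_i,X_i)+R+2\,\mathbb E\big|X-\mathbb EX-\tfrac12M(z-m)\big|^2 .$$
Since $\mathbb E\operatorname{div}X=\mathbb E[X\cdot(z+\nabla U)]$,
$$m\cdot b=m\cdot(b-\mathbb EX)+\sum_i\mathcal P(X_i,z_i)-\mathbb E[X\cdot\nabla U].$$
We have $\sum_i\mathcal P(z_i,z_i)=\varepsilon$. Convexity of $U^{5/6}$ means $\nabla U\nabla U^\top\preceq6U\nabla^2U$, so $(\mathbb E[X\cdot\nabla U])^2\le6R\,\mathbb EU$. Cauchy–Schwarz therefore gives
$$(m\cdot b)^2\le(|m|^2+\varepsilon+6\,\mathbb EU)\,\Delta(s).$$
Finally, $\mathbb EU-U(0)\le\mathbb E[z\cdot\nabla U]=d-\mathbb E|z|^2=\varepsilon-|m|^2$. ∎

### A.3 A Decomposition of the Logarithm

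Under Assumption 1, the sublevel sets of $V$ are convex and have finite volume, so $V$ is coercive. We normalize $\min V=1$.

**Lemma A.3.** *There are continuous, compactly supported, log-concave functions $\psi_k=e^{-U_k}\le1$ such that*
$$\log V=\sum_{k\ge0}w_k(1-\psi_k),\qquad w_0=\tfrac34,\quad w_k=\tfrac12\ \ (k\ge1).$$
*Each satisfies $1-\psi_k\le3(1-1/V)$. For $k\ge1$, $U_k^{5/6}$ is convex and $U_k=0$ on $\{V\le\sqrt e\}$.*

*Proof.* Put $x=2\log V\ge0$. Define $\psi_0=\chi_0(x)$ and $\psi_k=\chi(x-k)$ for $k\ge1$, where
$$\chi_0(t)=\begin{cases}1-2t/3,&0\le t\le1,\\(2-t)_+^2/3,&t\ge1,\end{cases}\qquad \chi(t)=\begin{cases}1-t_+^2/2,&t\le1,\\(2-t)_+^2/2,&t\ge1.\end{cases}$$
Both functions are $C^1$ and nonincreasing. The sum $\sum_kw_k(1-\psi_k)$ vanishes at $x=0$ and has derivative $1/2$ in $x$, which proves the identity. The identity also gives $1-\psi_k\le\min\{1,2\log V\}\le3(1-1/V)$.

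Since $V$ is convex, it suffices to check convexity in the scalar variable $V$. With primes denoting derivatives in $x$,
$$U_{VV}=4V^{-2}(U''-U'/2),\qquad U_V^2=4V^{-2}U'^2 .$$

For $U=-\log\chi_0$, the ratio $U'/U''$ equals $3/2-t$ on $(0,1)$ and $2-t$ on $(1,2)$. Hence $U_{VV}\ge0$.

For $U=-\log\chi$, consider the same two intervals.

- On $(0,1)$, we have $U\ge t^2/2$, $U'=t/(1-t^2/2)$ and $U''=(1+t^2/2)/(1-t^2/2)^2$.
- On $(1,2)$, we have $U\ge\log2$, $U'=2/(2-t)$ and $U''=2/(2-t)^2$.

In both cases $U'\le U''$ and $UU''\ge U'^2/3$. Thus $UU_{VV}\ge U_V^2/6$. As $U^{5/6}$ is $C^1$ where finite, it is convex. ∎

### A.4 Curvature near Stationary Points

Whitening preserves $\mathcal Q$ and our assumptions, so we take $q=\mathcal N(0,I)$ and write $\mathbb E=\mathbb E_q$. Put $\theta=d/\beta$ and $\delta=\|G_q\|$.

**Lemma A.4.** *Suppose $\theta,\delta\le c$ and $\mathbb E[1-1/V]\le2\theta$. Then there is a positive semidefinite quadratic form $D$ on scores $s=(u,M)$ such that:*

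1. $\ell''[s]\ge\frac12D(s)-C\delta\|s\|^2$;
2. $D(s)\ge\|M\|_F^2/32$;
3. $D(u,0)\ge\mathbb E[f((u\cdot z)^2-|u|^2)]$, *and* $D(u,0)>0$ *for* $u\ne0$.

*Proof.* Let $\nu_k\propto\psi_kq$, with $m_k,\Gamma_k,\varepsilon_k,b_k,\Delta_k$ as in Appendix A.2. Set
$$\rho_k=w_k\mathbb E\psi_k,\qquad x_k=\mathbb E_{\nu_k}s,\qquad D(s)=\beta\sum_k\rho_k\Delta_k(s).$$
For every polynomial $p$ with $\mathbb Ep=0$, Lemma A.3 gives
$$\mathbb E[fp]=-\beta\sum_k\rho_k\mathbb E_{\nu_k}p. \tag{7}$$
This series converges absolutely, because $\mathbb E[|p|\log V]<\infty$. The series below then converge as well.

**Step 1: an identity for the Hessian.** Let $\tilde s$ be the score $(2Mu,M^2)$. Note that $M^2\in\mathcal M$ and $\|\tilde s\|\lesssim\|s\|^2$. Expanding the definition of $\Delta_k$ gives
$$\|s\|^2-\mathbb E_{\nu_k}s^2=\Delta_k(s)-x_k^2-\tfrac12|Mm_k|^2-\mathbb E_{\nu_k}\tilde s .$$
By (2), $\mathbb E[f\tilde s]=\frac12\|M\|_F^2+\ell'[\tilde s]$. Summing with (7), we obtain
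$$\ell''[s]=\ell'[\tilde s]+D(s)-\beta\sum_k\rho_k\big(x_k^2+\tfrac12|Mm_k|^2\big). \tag{8}$$

**Step 2: the measures $\nu_k$ are close to $q$.** We have $\mathbb E(1-\psi_k)\le6\theta$. Hence $\frac14\le\rho_k\le1$, and Cauchy–Schwarz gives $|m_0|^2\lesssim\theta$.

For a unit vector $a$, the Gaussian variable $Y=a\cdot(z-m_k)$ satisfies $\mathbb EY^2\ge1$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. Thus
$$a^\top\Gamma_ka\ge\mathbb E[\psi_kY^2]\ge(1-\sqrt{18\theta})\,\mathbb EY^2\ge1-5\sqrt\theta .$$

By convexity, $V\ge V(0)$ on a half-space through the origin. So $1-1/V(0)\le4\theta$, and $U_k(0)=0$ for $k\ge1$. The second part of Lemma A.2 therefore applies for $k\ge1$. For linear scores it says
$$(a\cdot m_k)^2\le7\varepsilon_k\,a^\top(I-\Gamma_k)a. \tag{9}$$
In particular $|m_k|^2\le35\sqrt\theta\,\varepsilon_k\le\varepsilon_k/2$ for $k\ge1$.

Apply (2) and (7) to $p=|z|^2-d$. This gives
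$$\sum_k\rho_k(\varepsilon_k-|m_k|^2)\le(d+\delta\sqrt{2d})/\beta\le2\theta .$$
We conclude that $\sum_k\varepsilon_k\lesssim\theta$.

**Step 3: claim 2.** Put $a_k=\operatorname{tr}(M(I-\Gamma_k)M)$. Since $\Gamma_k\succeq I/2$, Lemma A.2 gives $a_k\le16\Delta_k(s)$. Apply (2) and (7) to $p=|Mz|^2-\|M\|_F^2$:
$$\tfrac12\|M\|_F^2\le\mathbb E[fp]=\beta\sum_k\rho_k(a_k-|Mm_k|^2)\le16D(s).$$

**Step 4: claim 1.** Let $k\ge1$. Summing (9) over the rows of $M$ gives $|Mm_k|^2\le7\varepsilon_ka_k$. Also
$$x_k=m_k\cdot b_k-\tfrac12m_k^\top Mm_k-\tfrac12\operatorname{tr}(M(I-\Gamma_k)),$$
and the square of the last trace is at most $\varepsilon_ka_k$. With Lemma A.2 and $|m_k|\le1$, we get
$$x_k^2+|Mm_k|^2\lesssim\varepsilon_k\Delta_k(s)\qquad(k\ge1). \tag{10}$$

The terms with $k=0$ are determined by the others. By (2) and (7),
$$\rho_0x_0=-\sum_{k\ge1}\rho_kx_k-\frac{\frac12\operatorname{tr}M+\ell'[s]}\beta,\qquad \rho_0Mm_0=-\sum_{k\ge1}\rho_kMm_k-\frac{M\,\mathbb E[fz]}\beta .$$
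By (10) and Cauchy–Schwarz, each of the two sums has squared norm $\lesssim\theta D(s)/\beta$. Moreover $|\mathbb E[fz]|\le\delta$, and $(\operatorname{tr}M)^2\le32\,d\,D(s)$ by claim 2. Altogether,
$$\beta\sum_{k\ge0}\rho_k(x_k^2+|Mm_k|^2)\lesssim\theta D(s)+\delta^2\|s\|^2 .$$
For small $\theta$, claim 1 follows from (8).

**Step 5: claim 3.** We have $D(u,0)=\beta\sum_k\rho_ku^\top(I-\Gamma_k)u$. The first inequality follows from (7) by dropping the terms $(u\cdot m_k)^2$.

For strict positivity, let $|u|=1$. By Prékopa's theorem, $t=u\cdot z$ has density $e^{-W(t)-t^2/2}$ under $\nu_0$, with $W$ convex. This density is continuous and compactly supported, so $W'$ is nondecreasing and nonconstant. Integration by parts gives $1-u^\top\Gamma_0u=\operatorname{Cov}_{\nu_0}(t,W'(t))>0$. ∎

### A.5 Proofs of Theorems 3.2 and 3.3

Keep the whitened coordinates, and let $z_0$ minimize $V$. By convexity,
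$$S(z):=(z-z_0)\cdot\nabla f(z)\ge\beta(1-1/V(z))\ge0\quad\text{a.e.}$$
The function $f$ is locally Lipschitz and quasi-convex, so its variation on any segment is at most four times the supremum of $|f|$ there. Our growth condition thus makes $\nabla f$ integrable against polynomials under $q$, and we may integrate by parts. This gives
$$\beta\,\mathbb E[1-1/V]\le\mathbb ES=\mathbb E[f(|z|^2-d-z_0\cdot z)]\le d+\delta(\sqrt{2d}+|z_0|). \tag{11}$$

**Proof of Theorem 3.2.** At a stationary point $\delta=0$, so (11) shows that Lemma A.4 applies. If $D(s)=0$, claim 2 gives $M=0$, and then claim 3 gives $u=0$. Hence $\ell''$ is positive definite at every stationary point.

Consider the natural gradient flow, which moves with score $-G_q$. Each trajectory stays in a compact sublevel set and satisfies $\int_0^\infty\|G\|^2dt<\infty$. It therefore accumulates at a stationary point. That point is a nondegenerate local minimum, so the trajectory converges to it. The basins of attraction are open and disjoint, and they cover the connected set $\mathcal Q$. Thus there is only one. ∎

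**Proof of Theorem 3.3.** Suppose $\delta\le c_*/B$, for a small universal $c_*$ to be chosen.

**Step 1: the mode is not far away.** If $z_0\ne0$, let $e=z_0/|z_0|$, $t=e\cdot z$, $\eta=1/(4B)$ and $p=(1+\eta t)^2$. Integration by parts, (2) and Assumption 2 give
$$\mathbb E[p\,\partial_ef]=\mathbb E[ft]+2\eta\,\mathbb E[f(t^2-1)]+\eta^2\mathbb E[f(t^3-2t)]\ge-\delta+2\eta(1-\sqrt2\delta)-3B\eta^2\ge\eta .$$
Similarly,
$$\mathbb E[p\,z\cdot\nabla f]=\mathbb E\big[f\big((|z|^2-d)p-z\cdot\nabla p\big)\big]\le d+\delta\sqrt{2d}+C\eta B\sqrt d\lesssim d .$$
Since $\mathbb E[pS]\ge0$, we obtain $|z_0|\lesssim Bd$. For small $c_*$, the right side of (11) is at most $2d$, so Lemma A.4 applies.

**Step 2: uniform curvature.** By (2), $\ell''[s]\le4B\|s\|^2$. Claims 1 and 2 then give $D(0,M)\lesssim B\|M\|_F^2\lesssim BD(s)$. For full covariances $(u\cdot z)^2-|u|^2$ is a score, so claim 3 gives
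$$|u|^2\le2D(u,0)\le4D(s)+4D(0,M)\lesssim BD(s).$$
Thus $\|s\|^2\lesssim BD(s)$. After decreasing $c_*$, claim 1 yields $\ell''[s]\ge(c_1/B)\|s\|^2$, where $c_1$ does not depend on $c_*$.

**Step 3: integration along the flow.** Along the natural gradient flow,
$$\tfrac d{dt}\|G\|^2=-2\ell''[G]+\mathbb E_q[G^3].$$
The last term is at most $4\|G\|^3$. If also $c_*\le c_1/4$, then $\frac d{dt}\|G\|^2\le-(c_1/B)\|G\|^2$ whenever $\|G\|\le c_*/B$. The flow from $q$ stays in this region and converges to $q^*$, so
$$\ell(q)-\ell^*=\int_0^\infty\|G\|^2dt\le(B/c_1)\|G_q\|^2 .$$
At all other points $\|G_q\|^2>c_*^2/B^2$. ∎

### A.6 Proof of Proposition 1

Let $V(z)=a(|z|-1)_++e^{(|z|-R)_+}$ with $a\ge3$ and $R\ge2$. Below, $K'$ depends only on $d$ and $\beta$.

Let $\mathcal O=\{q\in\mathcal Q:q(|z|\ge2)<1/2\}$. On its closure, $\det\Sigma$ is bounded in terms of $d$. Hence $\ell\ge-K'$ there, and $\ell\ge\frac\beta2\log a-K'$ on the boundary.

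Take $q_0=\mathcal N(0,I/\log a)$. Then $q_0(|z|>1)\le d/\log a$, while $\log V\le\mathbf 1_{|z|>1}(\log(a+1)+|z|)$. So $\ell(q_0)\le K'+\frac d2\log\log a$, and $q_0\in\mathcal O$ for large $a$. Fix $a$ so large that $\ell(q_0)$ is below the boundary bound. For every $R$, compactness of sublevel sets now gives a local minimizer in $\mathcal O$, with value at least $-K'$.

On the other hand,
$$\lim_{R\to\infty}\ell(\mathcal N(0,\sigma^2I))\le\beta\log(1+a\sigma\sqrt d)-d\log\sigma .$$
Since $\beta<d$, this tends to $-\infty$ as $\sigma\to\infty$. Choose $\sigma$ and then $R$ large. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

The theorem follows by summing the next inequality over $t$.

**Lemma B.1.** *Under Assumption 2, if $\gamma\le r/(2Bd^2)$, then*
$$\mathbb E\,\ell(q_+)\le\ell(q)-\tfrac\gamma2\min\{\|G_q\|^2,B^2\}+C\gamma^2B^3d^2 .$$

*Proof.* Write $G=G_q$ and $v=-\alpha(H+\bar N)$. Assumption 2 gives $\|G-H\|\le B$ and $\mathbb E\|N\|^2\le\sigma^2:=CB^2d^2$. Formula (2) can be rewritten as
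$$\ell''[s]=\|s\|^2+\mathbb E_q[Hs^2]+\mathbb E_q[g(s^2-\|s\|^2)].$$

Along $q^{tv}$ for $0\le t\le1$, the known part is $H+tv$ up to a constant. Since $\|v\|\le1/4$, the whitened mean has norm at most one and the whitened covariance is at most $2I$. By (1), standard deviations of elements of $\mathcal S$ grow by at most a universal factor. Taylor's formula gives
$$|\ell(q_+)-\ell(q)-\ell'[v]|\lesssim(B+\|G\|)\|v\|^2. \tag{12}$$

Clipping changes $N$ by $(\|N\|-r/\gamma)_+\le\gamma\|N\|^2/(4r)$. Hence
$$\mathbb E\,\ell'[v]\le-\alpha\|G\|^2+\frac{\alpha\gamma\sigma^2}{4r}\|G\|,\qquad \mathbb E\|v\|^2\lesssim\alpha^2(\|G\|^2+\sigma^2).$$
We have $\alpha(B+\|G\|)\le2r$. Fixing $r$ small enough, we obtain
$$\mathbb E\,\ell(q_+)\le\ell(q)-\tfrac34\alpha\|G\|^2+C\alpha\gamma\sigma^2(B+\|G\|).$$
Young's inequality and $\gamma\sigma^2\lesssim B$ bound the right side by $\ell(q)-\frac\alpha2\|G\|^2+C\gamma^2B\sigma^2$.

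If $\alpha=\gamma$, we are done. Otherwise $\|H\|>r/\gamma\ge2B$, so $\|G\|\ge\|H\|/2$ and $\alpha\|G\|^2\ge r^2/(4\gamma)\ge\gamma B^2$. ∎

### B.2 Proof of Theorem 4.2

**Part 1.** By Lemma B.1 and the supermartingale convergence theorem, almost surely $\lambda_t$ converges and $\sum_t\gamma_t\min\{\|G_{q_t}\|^2,B^2\}<\infty$. The iterates then lie in a compact sublevel set, and a subsequence converges to a stationary point. By Theorem 3.2 this point is $q^*$. Thus $\lambda_t\to0$, and compactness gives $q_t\to q^*$.

**Part 2.** When $P=0$, we have $\|H\|=\sqrt{d/2}\le B$ and $\|G\|\le2B$. By (12), the variable $x=(\lambda_{t+1}-\lambda_t)/B$ satisfies $|x|\lesssim\|v\|\le1/4$. Hence $e^x\le1+x+Cx^2$ and $\mathbb E[x^2\mid q_t]\lesssim\gamma_t^2B^2d^2$.

Put $W_t=e^{\lambda_t/B}-1$. Since $\min\{B\lambda_t,1\}\ge1-e^{-\lambda_t/B}$, Theorem 3.3 gives
$$(1+W_t)\min\{\|G_{q_t}\|^2,B^2\}\ge cW_t/B^2 .$$
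Combining this with Lemma B.1, for universal $c_2\le1\le C_2$,
$$\mathbb EW_{t+1}\le\big(1-c_2\gamma_tB^{-3}+C_2\gamma_t^2B^2d^2\big)\mathbb EW_t+C_2\gamma_t^2B^2d^2 .$$

Set $t_0=9C_2B^8d^2/c_2^2$ and $\gamma_t=3B^3/(c_2(t+t_0))$. Enlarging $C_2$ ensures $\gamma_t\le r/(2Bd^2)$. Then
$$\mathbb EW_{t+1}\le\Big(1-\frac2{t+t_0}\Big)\mathbb EW_t+\frac{t_0}{(t+t_0)^2}.$$
As $W_0\le2$, induction gives $\mathbb EW_t\le2t_0/(t+t_0)$. The result follows from $\lambda_T\le BW_T$. ∎

### B.3 Proof of Corollary 4.3

Let $Q$ be a positive polynomial of degree $k\ge1$. The Carbery–Wright inequality [CW01] gives $q(Q\le t\,\mathbb E_qQ)\le Ckt^{1/k}$ for every Gaussian $q$ and $t>0$. Together with Markov's inequality, this bounds the $L^4(q)$ norm of $\log Q-\log\mathbb E_qQ$ by a constant depending only on $k$.

By hypothesis, $f-\beta\log a-\frac\beta2\log(1+|z|^2)$ takes values in $[0,\beta\log\kappa]$. Thus Assumption 2 holds with $P=0$ for any $B\ge C\beta\log(2\kappa)$.

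It remains to bound $\lambda_0$. Jensen's inequality gives $\ell(q_0)\le\beta\log(\kappa a)+\frac\beta2\log(1+d)$. Nonnegativity of the KL divergence gives
$$\ell^*\ge-\log\int e^{-f}\ge\beta\log a-\log\int(1+|z|^2)^{-(d+1)/2}dz .$$
The last integral is half the area of the unit sphere in $\mathbb R^{d+1}$, which is bounded uniformly in $d$. Hence $\lambda_0\lesssim\beta\log(2\kappa d)$. Apply Theorem 4.2 with $B=C\beta\log(2\kappa d)$. ∎
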